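\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\done}{\hfill$\Box$}

\begin{document}
\title{\bf Closed-form Bayes Factors and Exact $F$ Tests\\ for Balanced Random Effects Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the balanced one-way random effects model, a suitable prior makes the Bayes factor a constant times a power of a ratio of sums of squares. We determine which balanced designs admit a formula of this kind, allowing any product of real powers of polynomials. For priors that have densities and keep the Bayes factor bounded away from zero, a closed form for testing a variance component exists if and only if that component has an exact $F$ test. For testing all components at once, some prior with full support gives a closed form if and only if every component has an exact $F$ test. We obtain explicit formulas for nested and two-way crossed designs, and show that none exists for a main effect in the three-way layout.
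\end{abstract}

\section{Introduction}\label{s1}

Consider the random effects model
\begin{equation}\label{model}
\mathbf Y=\mu\one_n+\sum_{j\in\cP}Z_j\mathbf u_j,
\end{equation}
where the $\mathbf u_j\sim N(0,\sigma_j^2I)$ are independent and $Z_j$ is the incidence matrix of a term with $r_j$ observations at each level. The finite set $\cP$ contains the error term $E$, with $Z_E=I_n$ and $\sigma_E^2=\sigma^2>0$. Write $i\preceq j$ if every level of $i$ lies within a level of $j$, so that $E$ is the least element of $\cP$. We call the model balanced if
\[
Z_iZ_i'=r_i\Bigl(n^{-1}\one_n\one_n'+\sum_{j\succeq i}S_j\Bigr)\qquad(i\in\cP)
\]
for orthogonal projections $S_j$ of ranks $\nu_j\ge1$ whose ranges are orthogonal to each other and to $\one_n$. This covers the usual nested and crossed layouts; see Tjur (1984). The sums of squares $W_j=\mathbf Y'S_j\mathbf Y$ are then independent, and
\begin{equation}\label{ems}
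W_j\sim\lambda_j\chi^2_{\nu_j},\qquad \lambda_j=\sum_{i\preceq j}r_i\sigma_i^2 .
\end{equation}
We study two testing problems.

\medskip
\noindent{\bf Problem 1} \ For a given $H\ne E$, test $M_0:\sigma_H^2=0$ against $M_1:\sigma_H^2>0$, the other components being unknown.

\noindent{\bf Problem 2} \ Test $M_0:\sigma_j^2=0$ for all $j\neq E$ against the full model $M_1$.
\medskip

The two problems coincide in the one-way model, where $\cP=\{E,H\}$. There the Bayes factor is a one-dimensional integral (Garc\'ia-Donato and Sun, 2007). Wang and Sun (2014) showed that a Pearson type VI prior on the variance ratio reduces it to
\begin{equation}\label{WS}
BF_{10}=\frac{\Gamma(\nu_H/2+b)\,\Gamma(\nu_E/2)}{\Gamma(b)\,\Gamma((\nu_H+\nu_E)/2)}\Bigl(1+\frac{W_H}{W_E}\Bigr)^{\nu_E/2-b},
\end{equation}
where $b$ is their $\alpha+1$. We ask which other balanced designs have such a formula.

The extensions known to us all involve a single variance ratio. Maruyama (2009), who first obtained (\ref{WS}) for fixed effects, treats the two-way fixed effects layout with one scale $g$ shared by all effects; see also Maruyama and George (2011). Faulkenberry (2021) expresses (\ref{WS}) through the $F$ statistic, and Faulkenberry and Brennan (2023) carry it to repeated measures by substituting an effective sample size. Vinje and Gangsei (2026) obtain a marginal likelihood in terms of ${}_2F_1$ for a mixed model with one random factor. With several ratios, one normally uses Laplace approximation (Saville and Herring, 2009) or numerical integration (Rouder et al., 2012).

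The answer is a classical condition. The component $\sigma_H^2$ has an \emph{exact $F$ test} if $\lambda_H-\lambda_G=r_H\sigma_H^2$ identically for some term $G$, so that a ratio of two mean squares is $F$ distributed under $M_0$. Equivalently, $H$ covers exactly one element $G$ of $\cP$. Otherwise one usually resorts to the approximate test of Satterthwaite (1946). We call the design a \emph{tree} if every $H\ne E$ has an exact $F$ test. We show that closed forms exist in Problem 1 exactly for the components with an exact $F$ test, and in Problem 2 exactly for trees, in the sense of Corollaries \ref{c1} and \ref{c2}. The negative statements hold at each fixed sample size, however the prior depends on the design.

Several of our tools come from elsewhere. The constructions use a Dirichlet integral identity (see Dickey, 1968). Powers of polynomials as Laplace transforms of positive measures are studied by Scott and Sokal (2014) and Kozhasov, Micha\l ek and Sturmfels (2019). In particular, it is known that a product of negative powers of linear forms comes from a measure on a polyhedral cone. Linnik (1968) used analytic continuation of Laplace transforms to rule out well-behaved similar tests in the Behrens--Fisher problem. Our proof for Problem 1 combines a blow-up of a singular measure with a Fourier multiplier, in the manner of De Philippis and Rindler (2016). Our proof for Problem 2 uses a version of Holmgren's uniqueness theorem (Sj\"ostrand, 1982; H\"ormander, 1990, Theorem 8.5.6).

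Section \ref{s2} specifies the priors and derives the closed forms. Section \ref{s3} states the converse results, Section \ref{s4} applies them to standard designs, and Section \ref{s5} concludes. Lemmas and proofs are in the Appendix.

\section{Bayes factor}\label{s2}

As in Wang and Sun (2014), both models give $(\mu,\sigma^2)$ the prior density $1/\sigma^2$. Independently, the vector $\tau$ of ratios $\tau_j=r_j\sigma_j^2/\sigma^2$, $j\ne E$, has a probability distribution $\pi$. Put
\[
a_j=\frac{\nu_j}2,\qquad a=\sum_ja_j=\frac{n-1}2,\qquad
\theta_j=\frac{\sigma^2}{\lambda_j}=\Bigl(1+\sum_{E\ne i\preceq j}\tau_i\Bigr)^{-1}.
\]
Integrate out $\mu$ and set $t=1/(2\sigma^2)$. Up to a factor depending only on $n$, the marginal likelihood is
\begin{equation}\label{marg}
m_\pi(W)=\iint\prod_j(t\theta_j)^{a_j}\,e^{-t\theta\cdot W}\,\frac{dt}t\,\pi(d\tau)
=\Gamma(a)\int\frac{\prod_j\theta_j^{a_j}}{(\theta\cdot W)^a}\,\pi(d\tau).
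\end{equation}
With priors $\pi_0$ and $\pi_1$ under $M_0$ and $M_1$, we have $BF_{10}=m_{\pi_1}/m_{\pi_0}$. In Problem 2, $m_{\pi_0}=\Gamma(a)W_T^{-a}$, where $W_T=\sum_jW_j$.

We call a positive smooth function $R$ on $(0,\infty)^{\cP}$ a \emph{closed form} if every $\partial\log R/\partial W_j$ is a rational function. These are the hyperexponential functions of symbolic integration. They include the positive rational functions and all products
\[
C\,P_1(W)^{s_1}\cdots P_m(W)^{s_m},
\]
for any number of positive polynomials of any degree and any real exponents. No condition is placed on the constant $C>0$.

Suppose first that $\sigma_H^2$ has an exact $F$ test with denominator $G$. Number the terms $0,1,\dots,d$ compatibly with $\preceq$, starting with the terms $j\prec H$ followed by $H$. Thus $E=0$ and $G=H-1$. Let $w_0=1$, $w_H=w_G$, and $w_j=2w_{j-1}$ for all other $j$. In a tree we may instead take every $w_j=1$. Fix $0<b<a_E$, and put $b_0=0$ and $b_j=b$ for $1\le j\le d$. Under $M_1$, let
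\begin{equation}\label{chain}
B_j=\frac{\lambda_{j-1}/w_{j-1}}{\lambda_j/w_j}\sim\mathrm{Beta}(b,\;a_{j-1}+b_{j-1}-b),\qquad j=1,\dots,d,
\end{equation}
independently, so that each $1/B_j-1$ is of Pearson type VI. Under $M_0$, use the same rule after merging $G$ and $H$ into one term with $\nu_G+\nu_H$ degrees of freedom.

\begin{theorem}\label{t1}
Let $\sigma_H^2$ have an exact $F$ test. The rule (\ref{chain}) defines proper priors with densities on the parameter spaces of $M_0$ and $M_1$ in Problem 1, and
\begin{equation}\label{BF1}
BF_{10}=\frac{\Gamma(a_H+b)\,\Gamma(a_G+b_G)}{\Gamma(b)\,\Gamma(a_H+a_G+b_G)}
\Bigl(1+\frac{W_H}{\sum_{j\prec H}(w_G/w_j)W_j}\Bigr)^{a_G+b_G-b}.
\end{equation}
\end{theorem}

For $G=E$ this is (\ref{WS}). In a nested design with $w_j=1$, these priors have full support. In other designs they impose an ordering on the $\lambda_j$. For trees that restriction can be removed.

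Let $D$ range over the nonempty lower sets of $\cP$, meaning that $i\preceq j\in D$ implies $i\in D$, and put $W_D=\sum_{j\in D}W_j$. Choose $s_D>0$ with $\sum_Ds_D=a$ and $s_{\cP}>a-a_E$. Let $(v_D)$ be Dirichlet with parameters $(s_D)$, and put
\begin{equation}\label{dir}
\theta_j=\sum_{D\ni j}v_D,\qquad K_1=\mathbb E\prod_j\theta_j^{-a_j}.
\end{equation}
The prior $\pi_1$ is the law of $\theta$ reweighted by $K_1^{-1}\prod_j\theta_j^{-a_j}$. For Problem 1, define $\pi_0$ and $K_0$ in the same way after replacing $\theta_H$ by $\theta_G$.

\begin{theorem}\label{t2}
Let the design be a tree. The priors just defined are proper, and their densities are positive on the whole open orthant of the respective free ratios. In Problem 1,
\begin{equation}\label{BF2}
BF_{10}=\frac{K_0}{K_1}\prod_{D:\;G\in D,\;H\notin D}\Bigl(1+\frac{W_H}{W_D}\Bigr)^{s_D},
\end{equation}
and in Problem 2, $BF_{10}=K_1^{-1}\prod_D(W_T/W_D)^{s_D}$.
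\end{theorem}

The constants $K_0$ and $K_1$ do not involve the data, although we have no gamma function expression for them in general.

\section{Necessity of an exact $F$ test}\label{s3}

M\"obius inversion of (\ref{ems}) gives integers $c_j$ such that
\begin{equation}\label{mob}
r_H\sigma_H^2=\sum_jc_j\lambda_j .
\end{equation}
These are the coefficients used in Satterthwaite's test. We have $c_H=1$, and $c_j=-1$ for each $j$ covered by $H$. Comparing coefficients of $\sigma^2$ gives $\sum_jc_j=0$. Hence, \emph{if there is no exact $F$ test, at least two $c_j$ are negative and at least two are positive.}

In Problem 1 we use the condition
\begin{equation}\label{low}
\inf_WBF_{10}(W)>0,
\end{equation}
which (\ref{WS}), (\ref{BF1}) and (\ref{BF2}) satisfy. It holds automatically when the common ratios have the same prior in both models and $\tau_H$ is independent of them under $M_1$. Indeed, raising $\tau_H$ from $0$ to a value at most $L$ multiplies each $\theta_j$ by a factor in $[(1+L)^{-1},1]$. By (\ref{marg}), $BF_{10}\ge(1+L)^{-a}\pi_1(\tau_H\le L)$.

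Call $\pi_0$ \emph{nondegenerate} if it is not concentrated on the zero set of a nonzero polynomial in the ratios other than $\tau_H$. It suffices that $\pi_0$ have a density or have full support. Some such condition is needed, since two point masses always give a closed form.

\begin{theorem}\label{t3}
Suppose that $\sigma_H^2$ has no exact $F$ test. In Problem 1, let $\pi_0$ be any nondegenerate prior on $\{\tau_H=0\}$ and $\pi_1$ any prior on $\{\tau_H>0\}$.
\begin{itemize}
\item[(a)] If (\ref{low}) holds, then $BF_{10}$ is not a closed form.
\item[(b)] If $c_E\ne0$, then $BF_{10}$ is not a closed form, whether or not (\ref{low}) holds.
\end{itemize}
\end{theorem}

Nothing is assumed about the two marginal likelihoods separately. The theorem therefore also excludes the possibility that two intractable integrals have a simple ratio. Together with Theorem \ref{t1}, it gives our first characterization.

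\begin{corollary}\label{c1}
In Problem 1, priors with densities that give a closed-form Bayes factor satisfying (\ref{low}) exist if and only if $\sigma_H^2$ has an exact $F$ test.
\end{corollary}

For Problem 2 we can exclude further formulas. An \emph{extended closed form} is a polynomial in finitely many functions of the types
\[
P^s,\qquad\log P,\qquad{}_2F_1(\alpha_1,\alpha_2;\alpha_3;-P/\tilde P),
\]
where $P$ and $\tilde P$ are nonzero polynomials in $W$ with nonnegative coefficients. The polynomials and the real parameters may differ from one function to the next.

\begin{theorem}\label{t4}
Suppose that $\sigma_H^2$ has no exact $F$ test, and that the Bayes factor in Problem 2 is a closed form or an extended closed form. Then the intersection of the support of $\pi_1$ with $\{\tau_H=0\}$ lies in the zero set of a nonzero polynomial in the other ratios.
\end{theorem}

Thus almost every point of the face $\sigma_H^2=0$ has a neighborhood, in the full parameter space, of prior probability zero. Together with Theorem \ref{t2}, this gives our second characterization.

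\begin{corollary}\label{c2}
In Problem 2, a prior with full support that gives a closed-form Bayes factor exists if and only if the design is a tree. The same holds for extended closed forms.
\end{corollary}

\section{Examples}\label{s4}

Nested designs of any depth, crossed designs with main effects only, and the two-way crossed design with interaction are trees. In the last of these, formula (\ref{BF2}) for the main effect $A$ reads
\[
BF_{10}=\frac{K_0}{K_1}\Bigl(1+\frac{W_A}{W_E+W_{AB}}\Bigr)^{s}\Bigl(1+\frac{W_A}{W_E+W_{AB}+W_B}\Bigr)^{s'}.
\]
For repeated measures with random treatments $A$ and subjects $B$, Theorem \ref{t1} shows that (\ref{WS}) itself is an exact Bayes factor for $\sigma_A^2$, under priors that impose $\lambda_A<\lambda_B$. The substitution of Faulkenberry and Brennan (2023) gives the same expression with $\nu_E-1$ in place of $\nu_E$.

In the three-way crossed design with all interactions, each interaction has an exact $F$ test and Theorem \ref{t1} applies. For a main effect,
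\[
r_A\sigma_A^2=\lambda_A-\lambda_{AB}-\lambda_{AC}+\lambda_{ABC},
\]
so Theorems \ref{t3} and \ref{t4} apply. With one observation per cell, $ABC$ is the error term and condition (\ref{low}) is not needed.

This example shows the idea of the proofs. In terms of the precisions $1/\lambda_j$, the null hypothesis is a curved cone, Cayley's cubic surface. Its normal vectors are zeros of Steiner's quartic
\[
\prod_{\pm,\pm,\pm}\bigl(\sqrt{W_A}\pm\sqrt{W_{ABC}}\pm\sqrt{-W_{AB}}\pm\sqrt{-W_{AC}}\bigr).
\]
A closed-form Bayes factor must vanish or be singular at these normals, and hence along the whole quartic. But the quartic also vanishes when the four sums of squares are equal, where every Bayes factor is positive and analytic. In the one-way model the corresponding polynomial is $W_E+W_H$. It has no positive zero, and it is the numerator in (\ref{WS}).

Square roots can separate the sheets of the quartic. They yield a formula once the other components are allowed to be negative, so that only $\lambda_j>0$ and $\sigma_H^2\ge0$ are required in (\ref{ems}). Let $J_\pm=\{j:\pm c_j>0\}$ and
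\[
\Lambda_\pm=\sum_{j\in J_\pm}|c_j|\lambda_j,\qquad
V_\pm=\Bigl(\sum_{j\in J_\pm}\sqrt{|c_j|W_j}\Bigr)^2,\qquad
a_\pm=\frac12+\sum_{j\in J_\pm}\Bigl(a_j-\frac12\Bigr).
\]
The null hypothesis is $\Lambda_+=\Lambda_-$.

\begin{theorem}\label{t5}
In this enlarged model, suppose $\nu_j\ge2$ on $J_+\cup J_-$ and $0<b<a_-$. Take the following independent priors. Under both hypotheses, each vector $(|c_j|\lambda_j/\Lambda_\pm)_{j\in J_\pm}$ is Dirichlet with parameters $a_j-1/2$, while $\log\Lambda_-$ and the $\log\lambda_j$ with $c_j=0$ are flat. Under $M_1$, $\Lambda_-/\Lambda_+\sim\mathrm{Beta}(b,a_--b)$. Then
\[
BF_{10}=\frac{\Gamma(a_++b)\,\Gamma(a_-)}{\Gamma(b)\,\Gamma(a_++a_-)}\Bigl(1+\frac{V_+}{V_-}\Bigr)^{a_--b}.
\]
\end{theorem}

These Dirichlet priors are dictated by the degrees of freedom and can be very informative. We give the formula to explain the obstruction, and do not propose it as a default.

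\section{Concluding remarks}\label{s5}

The formula of Wang and Sun (2014) extends to the variance components that have an exact $F$ test and, under the conditions of Corollary \ref{c1}, to no others. Both properties express the same fact, that the null hypothesis is linear in the precisions. Wang and Sun regard a small inconsistency region as the cost of their formula. Theorem \ref{t4} shows that outside trees there is a cost at every sample size: the prior must exclude an open set of parameters adjoining a null hypothesis.

We have not studied the model selection consistency of (\ref{BF1}) and (\ref{BF2}), which should guide the choice of exponents. We also leave open whether an algebraic Bayes factor like that of Theorem \ref{t5} can exist without an exact $F$ test when all components are nonnegative and the priors have densities.

\section{Appendix}\label{s6}

We first prove the three explicit formulas. We then give three lemmas and deduce Theorems \ref{t3} and \ref{t4}.

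\medskip
\noindent{\bf Proof of Theorem \ref{t1}:}
Let $\gamma_j=r_j\sigma_j^2$ be determined from $\lambda$ by (\ref{ems}). We show by induction that $\gamma_j\ge0$ and $\sum_{i\le j}\gamma_i\le2\lambda_j$. This is clear for $j=0$. For $j\ne H$ we have $\lambda_j>2\lambda_{j-1}$, so
\[
\lambda_j\ge\gamma_j\ge\lambda_j-2\lambda_{j-1}>0,\qquad
\sum_{i\le j}\gamma_i\le2\lambda_{j-1}+\lambda_j\le2\lambda_j .
\]
For $j=H$, the value $\gamma_H=\lambda_H-\lambda_G$ is positive under $M_1$ and zero under $M_0$, and $\sum_{i\le H}\gamma_i\le2\lambda_G+\gamma_H\le2\lambda_H$. In a tree with $w_j=1$, each $\gamma_j$ with $j\ne E$ is $\lambda_j$ minus an earlier $\lambda_i$, so the signs are immediate. The priors therefore lie in the parameter spaces. They have densities because the map from $(B_j)$ to the free ratios is a diffeomorphism onto its image.

In (\ref{marg}) put $y_j=tw_j\theta_j=tB_1\cdots B_j$ and $y_{d+1}=b_{d+1}=0$. Also put $s_j=a_j+b_j-b_{j+1}>0$ and $T_j=\sum_{i\le j}W_i/w_i$. Then
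\[
t\theta\cdot W=\sum_j(y_j-y_{j+1})T_j,\qquad
\frac{dt}t\prod_{j\ge1}\frac{dB_j}{B_j}=\prod_{j\ge0}\frac{dy_j}{y_j}.
\]
Insert the $\mathrm{Beta}(b,s_{j-1})$ densities of $B_j=y_j/y_{j-1}$. For $j<d$ the resulting power of $y_j$ is $a_j+b_j-b_{j+1}-(s_j-1)-1=0$. Apart from constants, the integrand is thus $\prod_j(y_j-y_{j+1})^{s_j-1}e^{-(y_j-y_{j+1})T_j}$. Integrating over the differences gives
\begin{equation}\label{mchain}
m_{\pi_1}=\Gamma(b)^{-d}\prod_{j=0}^d\Gamma(a_j+b_j)\,w_j^{-a_j}\,T_j^{-s_j}.
\end{equation}
The same formula gives $m_{\pi_0}$, with $d-1$ in place of $d$ and with the merged term contributing $\Gamma(a_G+a_H+b_G)\,w_G^{-a_G-a_H}\,T_H^{-s_G-s_H}$. The ratio is (\ref{BF1}). \done

\medskip
\noindent{\bf Proof of Theorem \ref{t2}:}
Since $\theta_E=1$ and $\theta_j\ge v_{\cP}$, both $K_0$ and $K_1$ are at most $\mathbb E\,v_{\cP}^{-(a-a_E)}<\infty$.

Write $G(j)$ for the term covered by $j$. The linear map $v\mapsto\theta$ sends the simplex into the polytope $\{\theta_E=1,\ 0\le\theta_j\le\theta_{G(j)}\}$. It is onto, because the sets $\{j:\theta_j>u\}$, $0<u<1$, are nonempty lower sets. Hence $\theta$ has a positive density on the interior. The map $\tau_j=1/\theta_j-1/\theta_{G(j)}$ is a diffeomorphism from that interior onto the open orthant. Replacing $\theta_H$ by $\theta_G$ maps the polytope linearly onto its face $\theta_H=\theta_G$, which gives the assertion about $\pi_0$.

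Writing independent gamma variables as their sum times a Dirichlet vector gives
\[
\mathbb E\Bigl(\sum_Dv_Dz_D\Bigr)^{-a}=\prod_Dz_D^{-s_D}\qquad(z_D>0).
\]
Since $\theta\cdot W=\sum_Dv_DW_D$, equation (\ref{marg}) yields $m_{\pi_1}=\Gamma(a)K_1^{-1}\prod_DW_D^{-s_D}$. Replacing $\theta_H$ by $\theta_G$ adds $W_H$ to $W_D$ exactly when $G\in D$ and $H\notin D$. Both formulas follow. \done

\medskip
\noindent{\bf Proof of Theorem \ref{t5}:}
Put $l_j=|c_j|\lambda_j$. Given $\Lambda_+$, the product of the Dirichlet density of $(l_j)_{j\in J_+}$ and the likelihood factors indexed by $J_+$ is proportional to
\[
\Lambda_+^{3/2-a_+}\prod_{j\in J_+}l_j^{-3/2}\exp\{-|c_j|W_j/(2l_j)\}.
\]
The stable densities $p_u(l)=u(2\pi l^3)^{-1/2}e^{-u^2/(2l)}$ have Laplace transforms $e^{-u\sqrt{2s}}$, so $p_u*p_{u'}=p_{u+u'}$. Integration over $\sum l_j=\Lambda_+$ therefore gives $\Lambda_+^{-a_+}e^{-V_+/(2\Lambda_+)}$ times a function of the data alone. The same holds for $J_-$. These functions of the data, and the integrals for the terms with $c_j=0$, cancel from the Bayes factor. What remains is the one-way problem for $(V_-,V_+)$, and (\ref{mchain}) with $d=1$ applies. \done

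\medskip
From now on $\sigma_H^2$ has no exact $F$ test, and $C$ denotes a constant that may change between occurrences. Let $J=\{j:c_j\ne0\}$, $I=\cP\setminus J$ and $k=|J|$, and write $W=(W_I,W_J)$. Define
\[
S=\Bigl\{x\in(0,\infty)^J:\sum_jc_j/x_j=0\Bigr\},\qquad\xi(x)=(-c_j/x_j^2)_{j\in J}.
\]
The vector $\xi(x)$ is the gradient of $\sum_jc_j/x_j$, so it is normal to $S$.

Let $\rho_\pi$ be the image of the measure $\prod_{j\in\cP}\{(t\theta_j)^{a_j}e^{-t\theta_j}\}\,t^{-1}dt\,\pi(d\tau)$ under $x=t\theta_J$. By (\ref{marg}), it is a finite measure on $\mathbb R^J$, the function $m_\pi(\one_I,z)$ is holomorphic on $\cT=\{z\in\mathbb C^J:\operatorname{Re}z_j>0\text{ for all }j\}$, and
\begin{equation}\label{FT}
\int e^{-\ii\omega\cdot x}\rho_\pi(dx)=m_\pi(\one_I,\one+\ii\omega)\qquad(\omega\in\mathbb R^J).
\end{equation}
By (\ref{mob}), $\sum_jc_j/x_j=\tau_H/t$. Thus $x\in S$ if and only if $\tau_H=0$.

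For a real vector $\xi\ne0$, a \emph{cone about $\xi$} means a convex open set
\[
U=\{tz:\ t>t_0,\ z\in\mathbb C^J,\ |z-\ii\xi|<\delta\},\qquad t_0>0,\quad0<\delta<|\xi|.
\]

\begin{lemma}\label{l1}
Let $Q$ be a homogeneous polynomial with no zero in $(0,\infty)^J$. On $\{\tau_H=0\}$, the function $q(\tau)=Q(\xi(\theta_J))$ is a nonzero polynomial in the other ratios.
\end{lemma}

\noindent{\bf Proof.}
There are at least two $c_j$ of each sign. We can therefore choose nonzero real numbers $u_j$ for $j\in J_+$, and nonzero purely imaginary numbers $u_j$ for $j\in J_-$, such that $\sum_{J_+}c_ju_j=\sum_{J_-}c_ju_j=0$. Then $c_ju_j^2>0$ for all $j\in J$. Hence the homogeneous polynomial $Q((-c_ju_j^2)_j)$ in $u$ does not vanish identically on the complex hyperplane $\sum_Jc_ju_j=0$. It follows that it does not vanish identically on the real one.

When $\sigma_H^2=0$, the linear map from the other components to $\lambda_J$ is onto this hyperplane, because (\ref{ems}) is invertible. So $Q((-c_j\lambda_j^2)_j)$ is a nonzero homogeneous polynomial in those components. It remains nonzero on setting $\sigma^2=1$, and it is then $q$. \done

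\begin{lemma}\label{l2}
Let $R$ be $m_{\pi_1}/m_{\pi_0}$ or $m_\pi$, and let $f(z)=R(\one_I,z)$, a meromorphic function on $\cT$. In each case below there is a homogeneous polynomial $Q$, with no zero in $(0,\infty)^J$, such that the conclusion holds for every real $\xi\neq0$ with $Q(\xi)\ne0$ and some cone $U$ about $\xi$.
\begin{itemize}
\item[(a)] If $R$ is a closed form, then $f=e^g$ on $U\cap\cT$, where $g$ is holomorphic on $U$ and $|\nabla g(z)|\le C/|z|$. Moreover, $f(t\one)\le C|f(\one+\ii t\xi)|$ for all large $t$.
\item[(b)] If $R=m_\pi$ is a closed form or an extended closed form, then $f$ agrees on $U\cap\cT$ with a holomorphic function on $U$ of polynomial growth.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.}
(a) Choose $\eta\in(0,1)$ such that $|(1+\zeta)^{-a}-1|\le1/2$ for $|\zeta|\le\eta$. Let $W^0$ have positive coordinates. On the complex polydisc $|W_j-W_j^0|<\eta W_j^0$, $j\in\cP$, we have $|\theta\cdot W/\theta\cdot W^0-1|\le\eta$ for every $\theta$. By (\ref{marg}), every prior then satisfies
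\[
|m_\pi(W)/m_\pi(W^0)-1|\le1/2 .
\]
So $\log R-\log R(W^0)$ is holomorphic on this polydisc and bounded by an absolute constant. Cauchy's estimate gives
\begin{equation}\label{cauchy}
|\partial_j\log R(W^0)|\le C/W_j^0 .
\end{equation}

If a rational function is holomorphic on an open set, its denominator in lowest terms has no zero there. Indeed, the zeros of the denominator have codimension one, while those shared with the numerator have codimension at least two. It follows that $\partial_j\log R$ may be restricted to $W_I=\one_I$, and we can write $\partial_j\log f=P_j/Q_j$ in lowest terms. Let $Q$ be the homogeneous part of highest degree of $\tilde Q=\prod_{j\in J}Q_j$.

Fix $z^0\in(0,\infty)^J$. By the same fact, for every $t>0$ the function $\tilde Q(tz)$ has no zero on the polydisc $|z_j-z_j^0|<\eta z_j^0$. Since $t^{-\deg Q}\tilde Q(tz)\to Q(z)$ locally uniformly as $t\to\infty$, Hurwitz's theorem gives $Q(z^0)\ne0$. Also, (\ref{cauchy}) at $W^0=(\one_I,tz^0)$, for all $t$ and $z^0$, shows that $P_j=0$ or $\deg P_j<\deg Q_j$. Hence, for each compact set $\mathcal K\subset\{Q\ne0\}$ and all large $t$,
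\begin{equation}\label{symbol}
\tilde Q\ne0\quad\mbox{and}\quad|P_j/Q_j|\le C/t\qquad\mbox{on }t\mathcal K .
\end{equation}

Taking for $\mathcal K$ a small ball about $\ii\xi$, we obtain a cone $U$ on which the closed differential $\sum_j(P_j/Q_j)\,dz_j$ is holomorphic and $O(1/|z|)$. It has a primitive $g$ on $U$. The identities $Q_j\partial_jf=P_jf$ hold throughout $\cT$, so $fe^{-g}$ is a nonzero constant on the convex set $U\cap\cT$. We absorb this constant into $g$. The same argument on small balls shows that $f$ is holomorphic and nonzero at every point of $\cT$ where $\tilde Q\ne0$.

The set $\cT\setminus\{Q=0\}$ is connected. Join $\one$, by a smooth path in it, to a point $z^1\in\cT$ with $|z^1-\ii\xi|<\delta$. Dilate this path by $t$, and continue it by the segment from $tz^1$ to $\one+\ii t\xi$. The resulting path lies in $\cT$ and has length $O(t)$. By (\ref{symbol}), $\log|f|$ changes along it by $O(1)$. This proves the last assertion of (a).

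(b) For a closed form, integrate the bound on $\nabla g$ along rays in a slightly smaller cone.

For an extended closed form, let $P_1,\dots,P_m$ list all polynomials $P$, $\tilde P$ and $P+\tilde P$ arising from its constituent functions, evaluated at $(\one_I,z)$. Let $Q$ be the homogeneous part of highest degree of their product. It has nonnegative coefficients, so it is positive on $(0,\infty)^J$. If $Q(\xi)\ne0$, there is a cone $U$ about $\xi$ on which each $P_l\ne0$ and $|\nabla P_l/P_l|\le C/|z|$.

Each constituent function continues analytically along every path that avoids the zeros of the $P_l$. Continue them along such a path in $\cT$ from the positive orthant to $U\cap\cT$, and then over the convex set $U$. Their identity with $f$ persists on $U\cap\cT$.

Each of these functions is a coordinate of a vector $Y$ satisfying $dY=\sum_lA_lY\,dP_l/P_l$ with constant matrices $A_l$. For the three types, take $Y=P^s$, $Y=(\log P,1)$ and $Y=(F(\zeta),\zeta F'(\zeta))$, where $F={}_2F_1$ and $\zeta=-P/\tilde P$. In the last case the hypergeometric equation is a first-order system in $d\zeta/\zeta$ and $d\zeta/(\zeta-1)$ with constant coefficients. Hence $|\nabla Y|\le C|Y|/|z|$ on $U$. Gronwall's inequality along rays gives polynomial growth on a slightly smaller cone. \done

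\begin{lemma}\label{l3}
Let $x\in S$ and $\xi=\xi(x)$, and let $U$ be a cone about $\xi$. If $f(z)=m_\pi(\one_I,z)$ agrees on $U\cap\cT$ with a holomorphic function on $U$ of polynomial growth, then $x$ is not in the support of $\rho_\pi$.
\end{lemma}

\noindent{\bf Proof.}
The measure $\rho_\pi$ is carried by $\{y:\sum_jc_j/y_j\ge0\}$. On this set
\[
\xi\cdot(y-x)\ge-L|y-x|^2
\]
for some $L>0$, by Taylor's theorem near $x$ and trivially away from $x$. For $N\ge1$ define the entire function
\[
\Phi_N(\zeta)=\int\exp\bigl\{-N\zeta\,\xi\cdot(y-x)-N|y-x|^2\bigr\}\,\rho_\pi(dy).
\]
On the strip $0\le\operatorname{Re}\zeta\le1/L$ it is bounded by the total mass of $\rho_\pi$.

For real $u$, Fourier inversion of the Gaussian and (\ref{FT}) give
\[
\Phi_N(\ii u)=\Bigl(\frac N{4\pi}\Bigr)^{k/2}\int_{\mathbb R^J}
\exp\Bigl\{\ii N\omega\cdot x-\frac N4\sum_j(\omega_j-u\xi_j)^2\Bigr\}f(\one+\ii N\omega)\,d\omega .
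\]
Take a smooth function $0\le\beta\le1$, compactly supported in $|\omega-\xi|<\delta/2$ and equal to $1$ on $|\omega-\xi|\le\delta/4$. Fix $0<\epsilon\le1$ with $\epsilon|x|<\delta/4$. For large $N$, Stokes' theorem lets us move the contour to $\omega+\ii\epsilon\beta(\omega)x$, using the extension of $f$ to $U$. On the new contour the Jacobian is bounded, $f$ is at most a power of $N$, and the real part of the exponent is at most
\[
-\tfrac12N\epsilon\beta(\omega)|x|^2-\tfrac14N|\omega-u\xi|^2 .
\]
If $|u-1|\,|\xi|\le\delta/8$, then at each $\omega$ either $\beta(\omega)=1$ or $|\omega-u\xi|\ge\delta/8$. Hence $|\Phi_N(\ii u)|\le Ce^{-\kappa N}$ for some $\kappa>0$, uniformly in such $u$.

This bound holds on a fixed segment of the boundary of the strip. The two-constants theorem then gives $\Phi_N(1/(2L))\le Ce^{-\kappa'N}$ for some $\kappa'>0$. The integrand of $\Phi_N(1/(2L))$ is positive, and it exceeds $e^{-\kappa'N/2}$ on a ball about $x$ that does not depend on $N$. That ball therefore has measure zero. \done

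\medskip
\noindent{\bf Proof of Theorem \ref{t3}:}
Suppose that $BF_{10}$ is a closed form. Take $f$ and $Q$ from Lemma \ref{l2}(a), and write $\rho_h=\rho_{\pi_h}$ for $h=0,1$. We show that $f(t\one)\to0$ along a sequence $t\to\infty$.

\emph{Choice of a point.} The measure $\rho_0$ is carried by $S$, whereas $\rho_1(S)=0$. By Lemma \ref{l1} and nondegeneracy, the set $\{x\in S:Q(\xi(x))\ne0\}$ has positive $\rho_0$-measure.

We use the differentiation theorem for Radon measures (Mattila, 1995, Chapter 2). It states that, for $\rho_0$-almost every $x$, the ratio $\rho(B(x,\epsilon))/\rho_0(B(x,\epsilon))$ converges as $\epsilon\to0$ to the finite density of the part of $\rho$ that is absolutely continuous with respect to $\rho_0$. Apply it with $\rho=\rho_1$ and with $\rho$ equal to Lebesgue measure. We obtain $x\in S$ such that $\xi=\xi(x)$ satisfies $Q(\xi)\ne0$, and
\begin{equation}\label{dens}
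\frac{\rho_1(B(x,\epsilon))}{\rho_0(B(x,\epsilon))}\to0,\qquad
\varphi(\epsilon):=\frac{\rho_0(B(x,\epsilon))}{\epsilon^{k+1}}\to\infty\qquad(\epsilon\to0).
\end{equation}
The first ratio is then bounded over all $\epsilon>0$.

\emph{Rescaling.} Choose $\epsilon_l\ge1/l$ with $\varphi(\epsilon_l)\ge\frac12\sup_{\epsilon\ge1/l}\varphi(\epsilon)$. Then $\varphi(\epsilon_l)\to\infty$, so $\epsilon_l\to0$. Let $\rho_h^l$ be the image of $\rho_h/\rho_0(B(x,\epsilon_l))$ under $y\mapsto(y-x)/\epsilon_l$. By the choice of $\epsilon_l$ and (\ref{dens}), for every $s\ge1$,
\begin{equation}\label{blow}
\rho_0^l(B(0,1))=1,\qquad\rho_h^l(B(0,s))\le Cs^{k+1},\qquad\lim_{l\to\infty}\rho_1^l(B(0,s))=0 .
\end{equation}

\emph{A lower bound.} Let $U$ be the cone about $\xi$ given by Lemma \ref{l2}(a), with radius $\delta$. Take a smooth $\chi$, compactly supported in $|\omega|<\delta/2$, such that $\psi(y)=\int\chi(\omega)e^{-\ii\omega\cdot y}d\omega$ is nonnegative and at least $1$ on $B(0,1)$. A multiple of the convolution square of a narrow even bump will do. Put
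\[
A_l=\int\psi(y)e^{-\ii\xi\cdot y}\rho_0^l(dy)=\int\chi(\omega-\xi)\,\widehat{\rho_0^l}(\omega)\,d\omega ,
\]
where $\widehat\rho(\omega)=\int e^{-\ii\omega\cdot y}\rho(dy)$. Since $\xi$ is normal to $S$ at $x$, we have $|\xi\cdot y|\le C\epsilon_l|y|^2$ for $\rho_0^l$-almost every $y$. The rapid decay of $\psi$ and (\ref{blow}) give $\operatorname{Re}A_l\ge1-C\epsilon_l$.

\emph{An upper bound.} For large $l$ and $|\omega-\xi|<\delta/2$, equation (\ref{FT}) gives
\[
\widehat{\rho_1^l}(\omega)=f(\one+\ii\omega/\epsilon_l)\,\widehat{\rho_0^l}(\omega).
\]
Define
\[
\chi_l(\omega)=\chi(\omega-\xi)\,\frac{f(\one+\ii\xi/\epsilon_l)}{f(\one+\ii\omega/\epsilon_l)},\qquad
\psi_l(y)=\int\chi_l(\omega)e^{-\ii\omega\cdot y}d\omega .
\]
By Lemma \ref{l2}(a), the function $g(\one+\ii\xi/\epsilon_l)-g(\one+\ii\omega/\epsilon_l)$ is holomorphic and bounded, uniformly in large $l$, for complex $\omega$ with $|\omega-\xi|<3\delta/4$. Every derivative of $\chi_l$ is thus bounded uniformly in $l$, and $|\psi_l(y)|\le C(1+|y|)^{-k-2}$. Consequently
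\[
|f(\one+\ii\xi/\epsilon_l)A_l|=\Bigl|\int\psi_l\,d\rho_1^l\Bigr|
\le C\int_0^\infty\frac{\rho_1^l(B(0,s))}{(1+s)^{k+3}}\,ds\longrightarrow0,
\]
by (\ref{blow}) and dominated convergence.

\emph{Conclusion.} The two bounds give $f(\one+\ii\xi/\epsilon_l)\to0$. By the last assertion of Lemma \ref{l2}(a), $f(\one/\epsilon_l)\to0$. Since $BF_{10}$ is homogeneous of degree zero,
\begin{equation}\label{zero}
BF_{10}(\epsilon_l\one_I,\one_J)\to0 .
\end{equation}
This contradicts (\ref{low}) and proves (a).

If $c_E\ne0$, then $E\in J$, and $\theta\cdot W\ge\theta_E=1$ at the points in (\ref{zero}). As all $\theta_j\le1$, bounded convergence in (\ref{marg}) shows that both marginal likelihoods have finite positive limits along these points. This again contradicts (\ref{zero}) and proves (b). \done

\medskip
\noindent{\bf Proof of Theorem \ref{t4}:}
The function $m_{\pi_1}=\Gamma(a)W_T^{-a}BF_{10}$ is a closed form or an extended closed form. Take $Q$ from Lemma \ref{l2}(b) and the nonzero polynomial $q$ from Lemma \ref{l1}. Let $\tau$ belong to the support of $\pi_1$, with $\tau_H=0$. Then $x=\theta_J$ lies in $S$ and in the support of $\rho_{\pi_1}$. If $q(\tau)=Q(\xi(x))$ were nonzero, Lemmas \ref{l2}(b) and \ref{l3} would place $x$ outside that support. Hence $q(\tau)=0$. \done

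\begin{thebibliography}{99}
\bibitem{DR} De Philippis, G. and Rindler, F. (2016). On the structure of $\mathcal A$-free measures and applications. {\it Ann. of Math.} {\bf 184}, 1017--1039.
\bibitem{Di} Dickey, J. M. (1968). Three multidimensional-integral identities with Bayesian applications. {\it Ann. Math. Statist.} {\bf 39}, 1615--1628.
\bibitem{Fa} Faulkenberry, T. J. (2021). The Pearson Bayes factor: An analytic formula for computing evidential value from minimal summary statistics. {\it Biometrical Letters}. arXiv:2011.09549.
\bibitem{FB} Faulkenberry, T. J. and Brennan, K. B. (2023). Computing analytic Bayes factors from summary statistics in repeated-measures designs. {\it Biometrical Letters}. arXiv:2209.08159.
\bibitem{GS} Garc\'ia-Donato, G. and Sun, D. (2007). Objective priors for hypothesis testing in one-way random effects models. {\it Canad. J. Statist.} {\bf 35}, 303--320.
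\bibitem{Ho} H\"ormander, L. (1990). {\it The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.
\bibitem{KMS} Kozhasov, K., Micha\l ek, M. and Sturmfels, B. (2019). Positivity certificates via integral representations. arXiv:1908.04191.
\bibitem{Li} Linnik, Yu. V. (1968). {\it Statistical Problems with Nuisance Parameters}. American Mathematical Society.
\bibitem{Ma} Maruyama, Y. (2009). A Bayes factor with reasonable model selection consistency for ANOVA model. arXiv:0906.4329.
\bibitem{MG} Maruyama, Y. and George, E. I. (2011). Fully Bayes factors with a generalized $g$-prior. {\it Ann. Statist.} {\bf 39}, 2740--2765.
\bibitem{Mat} Mattila, P. (1995). {\it Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.
\bibitem{Ro} Rouder, J. N., Morey, R. D., Speckman, P. L. and Province, J. M. (2012). Default Bayes factors for ANOVA designs. {\it J. Math. Psych.} {\bf 56}, 356--374.
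\bibitem{Sa} Satterthwaite, F. E. (1946). An approximate distribution of estimates of variance components. {\it Biometrics Bulletin} {\bf 2}, 110--114.
\bibitem{SH} Saville, B. R. and Herring, A. H. (2009). Testing random effects in the linear mixed model using approximate Bayes factors. {\it Biometrics} {\bf 65}, 369--376.
\bibitem{SS} Scott, A. D. and Sokal, A. D. (2014). Complete monotonicity for inverse powers of some combinatorially defined polynomials. {\it Acta Math.} {\bf 213}, 323--392.
\bibitem{Sj} Sj\"ostrand, J. (1982). Singularit\'es analytiques microlocales. {\it Ast\'erisque} {\bf 95}.
\bibitem{Tj} Tjur, T. (1984). Analysis of variance models in orthogonal designs. {\it Internat. Statist. Rev.} {\bf 52}, 33--81.
\bibitem{VG} Vinje, H. and Gangsei, L. E. (2026). A closed form solution for Bayesian analysis of a simple linear mixed model. arXiv:2602.10730.
\bibitem{WSun} Wang, M. and Sun, X. (2014). Bayes factor consistency for one-way random effects model. {\it Comm. Statist. Theory Methods} {\bf 43}. arXiv:1302.6320.
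\end{thebibliography}

\end{document}
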